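# Ranking From Triplets and Quadruples: Stability, Identification and the Amount of Context Needed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to test whether preferences depend on context is to add a decoy to a pair of results and see whether the odds between the two change. Radinsky and Ailon ran this test on search results and read its outcome as evidence about larger tuples. We ask whether that inference is valid when raters score results independently and pick the highest score.

It is not. There are independent scores, with a continuum of result qualities, that pass every triplet test exactly and yet follow any prescribed continuous preference weights on all long lists, up to an arbitrarily small error. In particular, long lists can reverse the pairwise order. The proof rests on an explicit operation on distribution functions that no triplet can detect.

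One more decoy settles the matter. Quadruples determine every complete family of score distributions up to a common change of scale, with no parametric assumption. For finitely many qualities the answer is arithmetic. Stable odds of $p:q$, with $p>q$ coprime, are certified by lists of length $p+2$ and no less, and irrational odds are never certified. Still, the error left open by quadruples vanishes superpolynomially in the number of qualities.

**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Theory

**Keywords:** Ranking from triplets, Random utility, Context effects, Identification

## 1. INTRODUCTION

Raters usually compare two or three results, while users choose from much longer lists. Radinsky and Ailon [11] asked whether responses on pairs already contain the information in responses on larger sets. In their Section 3.4 they add a third result to a pair, discard the responses that select it, and find no significant change in the preference between the original two. They take this to indicate that pairwise information is stable inside larger tuples.

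We examine the step from triplets to larger tuples, under assumptions favorable to it. The triplet probabilities are known exactly, and raters follow the independent random utility model that underlies the counting method of [11]. Three questions arise.

- **Stability.** If no single decoy affects any pair, how much can several decoys do?
- **Identification.** Is there a list length that determines behavior on all lists?
- **Finite collections.** What changes if results come in finitely many qualities?

Our answers are as follows.

- **Stability.** Triplets fail to determine any model that meets a mild local smoothness condition (Proposition 3.2). Even when all triplets are perfectly stable, the weights governing long lists can be chosen freely (Theorem 3.3).
- **Identification.** Length four determines every complete model (Theorem 4.1). For the logit and probit families on a compact interval of qualities, the required length is therefore exactly four.
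- **Finite collections.** Some finite length certifies exact stability if and only if all pairwise odds are rational, and we find that length for two qualities (Theorem 5.1). With $n$ qualities and bounded odds, quadruples certify stability on lists of length $k$ up to an error of $k e^{-\Omega(n^{1/3})}$ (Theorem 5.2).

## 2. BACKGROUND AND MOTIVATION

### 2.1 Independent Utilities and the Decoy Test

Each result has a *type*, which represents its quality. A *model* $F$ assigns to each type $a$ a continuous distribution function $F_a$ on $\mathbb R$. A list may contain several results of one type. The rater draws an independent utility for each result and selects the largest. The first result in a list of types $a_1,\dots,a_k$ thus wins with probability

$$P_F(a_1\mid a_2,\dots,a_k)=\int F_{a_2}\cdots F_{a_k}\,dF_{a_1}.$$

Two models are *$k$-equivalent* if these probabilities agree on all lists of length at most $k$. They are *equivalent* if this holds for every $k$. The *context number* $\kappa(G)$ is the least $k$ such that every model $k$-equivalent to $G$ is equivalent to $G$. It is $\infty$ if there is no such $k$.

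For a set $W\subset(0,\infty)$ of *strengths*, the *Luce model* $L_W$ has types $a\in W$ and distribution functions $t^a$ on $[0,1]$. Its choice probabilities are $a_1/(a_1+\dots+a_k)$, which do not change when $W$ is rescaled. The null hypothesis of the decoy test is

$$\frac{P_F(a\mid b,c)}{P_F(b\mid a,c)}=\frac{P_F(a\mid b)}{P_F(b\mid a)}\qquad\text{for all }a,b,c.$$

For positive probabilities, this holds exactly when pairs and triplets obey the Luce formula for some strengths [9].

Asking raters to rank a triplet in full adds nothing, since the order $a\succ b\succ c$ has probability $P_F(b\mid c)-P_F(b\mid a,c)$.

A model is *normalized* if its utilities lie in $[0,1]$ and some *reference type* $o$ is uniform. If one distribution function is strictly increasing on an interval carrying all the utilities, applying it to every utility normalizes the model.

### 2.2 Why Triplets Might Have Sufficed

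Three is the right length in several settings. Yellott [13] considered utilities that are arbitrary shifts of one noise distribution. He showed that the Luce formula on triplets forces Gumbel noise, while the formula on pairs does not. Cherapanamjeri et al. [3] showed that triplets, but not pairs, identify correlated Gaussian utilities.

There is also a geometric precedent. Ranking probabilities of independent utilities are the iterated integrals, or *signature* [2], of the path $x\mapsto(F_a(x))_a$. Pfeffer, Seigal and Sturmfels [10] recover paths from the third level of the signature, provided the paths come from a suitable known finite dictionary.

Each of these results fixes the form of the competing models. With no restriction at all, not even independence, approximate prediction on $n$ items requires lists of length about $\sqrt n$ [4]. We assume independence and continuity only. Turvey [12] studies the different question of which ranking laws independence allows.

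Our question is also related to finite forcibility. Král' and Pikhurko [6] proved that patterns of length four force a permutation to be quasirandom, while length three does not suffice. Section 5.1 borrows two devices from Lovász and Szegedy [8]: forcing a region through the moments of a polynomial that defines it, and refuting forcibility by perturbation. The first goes back to the Markov moment problem [5].

## 3. DO TRIPLETS SPEAK FOR LONGER LISTS?

### 3.1 Folding a Model

Fix an interval $I=[x-h,x]$ and an odd integer $m\ge3$. Let $\sigma:I\to I$ be the zigzag that fixes both endpoints and has slopes $m,-m,\dots,m$ on $m$ equal parts of $I$.

Given a Lipschitz function $\varphi$ on $I$, write $\varphi=\ell+r$, where $\ell$ is its least-squares affine fit. The *residual* $r$ is orthogonal to all affine functions on $I$. The *fold* of $\varphi$ is

$$\tilde\varphi=\ell+r\circ\sigma .$$

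Outside $I$ we leave $\varphi$ unchanged. Folding is linear, fixes affine functions, and preserves the values at the endpoints of $I$. Writing $\beta$ for the slope of $\ell$, we have

$$\tilde\varphi'=\beta+\sigma'\cdot(\varphi'\circ\sigma-\beta),\qquad \beta=\int_0^1 6u(1-u)\,\varphi'(x-hu)\,du. \tag{3.1}$$

The second formula is the usual regression slope, integrated by parts.

**PROPOSITION 3.1.** *For all Lipschitz functions $\varphi_1,\varphi_2,\varphi_3$ on $I$,*

$$\int_I\tilde\varphi_1\tilde\varphi_2\,d\tilde\varphi_3=\int_I\varphi_1\varphi_2\,d\varphi_3 .$$

PROOF. We may take $I=[0,1]$. Let $D(\varphi_1,\varphi_2,\varphi_3)$ be the difference of the two sides. It is trilinear, and symmetric in its first two arguments. Since endpoint values are preserved, the product rule gives

$$D(\varphi_1,\varphi_2,\varphi_3)+D(\varphi_2,\varphi_3,\varphi_1)+D(\varphi_3,\varphi_1,\varphi_2)=0. \tag{3.2}$$

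The preimages of $u$ under $\sigma$ are $s_1(u),\dots,s_m(u)$, where $s_j(u)=(j-1+u)/m$ for odd $j$ and $s_j(u)=(j-u)/m$ for even $j$. They satisfy $\sum_j(-1)^{j-1}s_j(u)=u$, and $\sum_j(-1)^{j-1}=1$. Changing variables on each part, we get for affine $\ell$ and bounded $\psi$

$$\int\ell(t)\,\psi(\sigma(t))\,dt=\int\Big(\frac1m\sum_j\ell(s_j(u))\Big)\psi(u)\,du, \tag{3.3}$$

$$\int\ell(t)\,\psi(\sigma(t))\,\sigma'(t)\,dt=\int\ell(u)\,\psi(u)\,du. \tag{3.4}$$

By trilinearity, we may assume that each argument of $D$ is affine or is a residual.

*No residual.* Nothing changes under the fold.

*One residual.* Consider $D(r,\ell_1,\ell_2)$ and put $\ell=\ell_1\ell_2'$, which is affine. The original integral is $\int\ell r=0$. The folded integral is also $0$, because the bracket in (3.3) is affine in $u$. Symmetry and (3.2) cover the other positions of $r$.

*Two residuals.* We get $D(\ell,r_1,r_2)=0$ from (3.4) with $\psi=r_1r_2'$. Symmetry and (3.2) cover the other positions of $\ell$.

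*Three residuals.* Use (3.4) with $\ell=1$ and $\psi=r_1r_2r_3'$. □

Folding all distribution functions of a model therefore preserves every triplet probability. Taking $\varphi_1=1$ shows that it preserves pair probabilities too. We only have to keep the folded functions nondecreasing.

**PROPOSITION 3.2.** *Let $G$ be normalized. Suppose that on some interval $I$ every $G_a$ has a continuous density with $\max_I G_a'\le\frac43\min_I G_a'$, and that these densities are not all constant on $I$. Then $\kappa(G)\ge4$.*

PROOF. Fold on $I$ with $m=3$. The slope $\beta$ is an average of $G_a'$, so $|G_a'-\beta|\le\beta/3$. Thus $\tilde G_a'\ge0$ by (3.1), and $\tilde G$ is a model 3-equivalent to $G$. Its reference type is still uniform.

Suppose the two models were equivalent. The moments $\int t^jG_a\,dt=P_G(o\mid o,\dots,o,a)$ would then be unchanged, giving $\tilde G_a=G_a$. Each residual would satisfy $r\circ\sigma=r$. But the Lipschitz constant of $r\circ\sigma$ is three times that of $r$. So $r$ would be constant and every $G_a$ would be affine on $I$, a contradiction. □

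**Example.** Let *Low* results be uniform on $[0,1]$, and obtain *High* results by folding $t^2$ on $[\frac12,1]$ with $m=3$. The High density is $2t$ on $[0,\frac12]$, followed by three teeth of width $\frac16$, each rising linearly from $0$ to $3$. High beats Low at odds exactly $2:1$ in every pair and triplet. Against three Low results, High wins with probability $173/432$ instead of $2/5$. As more Low decoys are added, the odds tend to $3:1$, the ratio of the densities at $1$.

### 3.2 How Different Can Long Lists Be?

Repeated folding gives full control of the densities at the top of the scale, for a continuum of types at once.

**THEOREM 3.3.** *Let $W\subset(0,\infty)$ be a compact interval.*

*(a) For every continuous $v:W\to(0,\infty)$ and every $\varepsilon>0$, there are a model $F$ that is 3-equivalent to $L_W$ and a number $k_0$ such that all lists of every length $k\ge k_0$ satisfy*

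$$\left|P_F(a_1\mid a_2,\dots,a_k)\cdot\frac{v(a_1)+\dots+v(a_k)}{v(a_1)}-1\right|\le\varepsilon. \tag{3.5}$$

*(b) There is a single model $F$, 3-equivalent to $L_W$, such that for every such $v$ and $\varepsilon$ there are infinitely many $k$ for which all lists of length $k$ satisfy (3.5).*

For instance, take $v(a)=1/a$ in (a). A result that beats another at odds $10:1$ in every pair and triplet then loses to it at odds of about $1:10$ in every long list.

We set up the proof. Rescale so that $W\subset(1,\infty)$. View $L_W$ as the curve $\gamma(t)=(t^a)_{a\in W}$ in the space $C(W)$ with the maximum norm. Folds act on all coordinates together.

Call a curve $\Gamma$ *admissible* if it arises from $\gamma$ by finitely many folds on subintervals of $(\frac12,1]$, and its derivative is bounded below by a positive constant on $[\frac12,1]\times W$. Such a curve is piecewise smooth on $[\frac12,1]$. By Proposition 3.1, it is a model 3-equivalent to $L_W$. Its *top density* is $e(\Gamma)=\Gamma'(1^-)\in C(W)$.

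Near $t=1$, a fold ending at $1$ replaces $\Gamma(t)$ by $\Gamma(1-m(1-t))$ plus an affine function. Other folds change nothing there. Hence for some $\Lambda\ge1$ depending on $\Gamma$,

$$\Gamma^{(i)}(1^-)=\Lambda^i g_i\quad(i\ge2),\qquad g_i(a)=a(a-1)\cdots(a-i+1). \tag{3.6}$$

A *move* from $\Gamma$ is a finite sequence of folds that produces an admissible curve. Its *effect* is the change in the top density. For $0<\rho\le\frac12$, let $E_\rho(\Gamma)$ be the closure of the set of effects of moves whose intervals lie in $(1-\rho,1]$. This set can only grow with $\rho$.

We first show that a small effect can be reversed and magnified.

**PROPOSITION 3.4.** *Let $\Gamma$ be admissible and smooth on $[1-\rho,1]$, and put $e=e(\Gamma)$. If $J\in E_\rho(\Gamma)$ and $N$ is a positive integer with $(N+1)\|J\|<\min e$, then $-NJ\in E_\rho(\Gamma)$.*

PROOF. Since $E_\rho(\Gamma)$ is closed, we may assume that $J$ is the exact effect of a move $S$. Its intervals lie in $K=[1-\rho',1]$ for some $\rho'<\rho$. Shift them all to the left by a small $\eta$, and let $\Gamma_\eta$ be the result of applying the shifted folds to $\Gamma$.

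For $t\in K$ we have $\Gamma_\eta(t-\eta)=S[\Gamma(\cdot-\eta)](t)$. By (3.1), $S$ acts on derivatives as a bounded linear map in the supremum norm. Therefore $\Gamma_\eta'(t-\eta)\to(S\Gamma)'(t)$ uniformly on $K$ as $\eta\to0$. Outside $K-\eta$ we have $\Gamma_\eta=\Gamma$.

It follows that $\Gamma_\eta$ is admissible for small $\eta$. Its derivative is $e+J+o(1)$ on $(1-2\eta,1-\eta)$ and $e+o(1)$ on $(1-\eta,1)$.

Now fold $[1-2\eta,1]$ with $m=2N+1$. In (3.1) we have $\beta=e+J/2+o(1)$. At every point of this interval, the new derivative is within $o(1)$ of either $e+(N+1)J$ or $e-NJ$. Both are positive, so the new curve is admissible. Its top density is $e-NJ+o(1)$. □

Let $Z_j$ be the span of $g_2,\dots,g_j$, with $Z_1=\{0\}$.

**PROPOSITION 3.5.** *If $\Gamma$ is admissible, $z\in Z_j$ and $e(\Gamma)+z>0$, then $z\in E_\rho(\Gamma)$ for every $\rho$.*

PROOF. We use induction on $j$, the case $j=1$ being trivial. We first prove that for every admissible $\Gamma$, with $e=e(\Gamma)$, and every $\rho$,

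$$\theta g_j\in E_\rho(\Gamma)\quad\text{whenever}\quad 2\|\theta g_j\|<\min e. \tag{3.7}$$

We may assume that $\theta\ne0$ and that $\Gamma$ is smooth on $[1-\rho,1]$. For small $h$, folding $[1-h,1]$ with $m=3$ is a move, and its effect is $2(e-\beta)$. By (3.1), (3.6) and Taylor's formula, this effect is

$$\sum_{i=2}^{j}c_ih^{i-1}g_i+O(h^j),\qquad c_i=\frac{2(-\Lambda)^i}{(i-1)!}\int_0^1 6u^i(1-u)\,du\ne0 .$$

Apply the induction hypothesis to the folded curve to cancel the terms with $i<j$. Its positivity condition holds for small $h$. We find that $E_\rho(\Gamma)$ contains an element $J_h=c_jh^{j-1}g_j+O(h^j)$.

Next apply Proposition 3.4 with $N=\lfloor|\theta|/(|c_j|h^{j-1})\rfloor$. This is allowed for small $h$, since $(N+1)\|J_h\|\to\|\theta g_j\|$. Letting $h\to0$ puts one of $\pm\theta g_j$ in $E_\rho(\Gamma)$. Proposition 3.4 with $N=1$ supplies the other. This proves (3.7).

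Now let $z=z'+\theta g_j$ with $z'\in Z_{j-1}$. Let $\mu>0$ be the minimum of $e+sz$ over $W$ and $s\in[0,1]$. Choose an integer $M$ with $\|\theta g_j\|/M<\mu/4$, and let $0<\delta<\mu/2$.

Perform $M$ rounds. In each round, add $\theta g_j/M$ to the top density by (3.7), and then add $z'/M$ by the induction hypothesis, each with error at most $\delta/(2M)$. The accumulated error never exceeds $\delta$. So the starting point and the target of each round exceed $\mu/2$, and both steps are allowed. The total effect is within $\delta$ of $z$, and $\delta$ is arbitrarily small. □

PROOF OF THEOREM 3.3. The union of the spaces $Z_j$ consists of all polynomial multiples of $a(a-1)$. It is dense in $C(W)$, because $a(a-1)$ does not vanish on $W$. By Proposition 3.5, we can start from any admissible curve and bring its top density arbitrarily close to $v$, using folds arbitrarily close to $1$.

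(a) It remains to show that long lists follow the top density $e$ of an admissible model $F$. Put $h_a=F_a'/F_a$. Given that the largest utility is $t$, the first result wins with probability $h_{a_1}(t)/\sum_ih_{a_i}(t)$.

We have $h_a(t)=a/t$ for $t\le\frac12$, and $h_a(t)$ lies between two positive constants for $t\ge\frac12$. So the ratio of this conditional probability to $e(a_1)/\sum_ie(a_i)$ is bounded, uniformly in $t$ and in the list. It tends to $1$ uniformly as $t\to1$.

For fixed $t_0<1$, the largest utility is below $t_0$ with probability at most $(\max_aF_a(t_0))^k$, which tends to $0$. Averaging over $t$ proves (a).

(b) Let $v_1,v_2,\dots$ be dense among the positive functions in $C(W)$. Construct admissible curves $\Gamma_n$ and lengths $k_1<k_2<\cdots$ such that $\Gamma_n$ satisfies (3.5) at length $k_n$, with $v=v_n$ and $\varepsilon=1/n$. Obtain $\Gamma_{n+1}$ from $\Gamma_n$ by folds inside $(1-\rho_n,1]$. Take $\rho_n\downarrow0$ so small that, under $\Gamma_n$, every type has mass at most $\delta_n$ in that interval. Here $\delta_n\to0$ is chosen after $k_n$.

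The limit $F$ agrees with $\Gamma_n$ on $[0,1-\rho_n]$. It is therefore a model, and its distributions are within $\delta_n$ of those of $\Gamma_n$ in total variation. Choice probabilities at length $k$ differ by at most $k\delta_n$. Hence $F$ is 3-equivalent to $L_W$. If $\delta_n$ is small enough, $F$ satisfies (3.5) at length $k_n$ with $v=v_n$ and $\varepsilon=2/n$. Every $v$ is the limit of a subsequence of the $v_n$, which proves (b). □

## 4. ARE QUADRUPLES ENOUGH?

Call a normalized model $G$ *complete* if the constant $1$ and the functions $G_a$ span a dense subspace of $L^2[0,1]$.

This follows from bounded completeness in the statistical sense, which says that no nonzero bounded function has mean zero under every type. Indeed, suppose $\psi$ is orthogonal to $1$ and to all $G_a$. Integrating by parts shows that $t\mapsto\int_0^t\psi$ has mean zero under every type, so $\psi=0$.

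We use the following notation for an arbitrary model $F$ and a type $o$. Let $Q$ be the quantile function of $F_o$, and put $f_a=F_a\circ Q$ on $(0,1)$. Then $f_o(t)=t$, and

$$P_F(o\mid a_2,\dots,a_k)=\int_0^1f_{a_2}\cdots f_{a_k}\,dt. \tag{4.1}$$

By monotonicity,

$$f_a(t)\le F_a(x)\ \text{ if }t<F_o(x),\qquad f_a(t)\ge F_a(x)\ \text{ if }t>F_o(x). \tag{4.2}$$

Consequently, if $f_a$ equals a continuous distribution function $G_a$ on $[0,1]$ almost everywhere, then $F_a=G_a\circ F_o$ everywhere.

**THEOREM 4.1.** *Let $G$ be complete, with reference type $o$. Let $F$ be any model that agrees with $G$ on*

$$P(o\mid a),\qquad P(o\mid a,b),\qquad P(o\mid o,a,b)\qquad\text{for all }a,b .$$

*Then $F_a=G_a\circ F_o$ for all $a$. In particular, $F$ and $G$ induce the same distribution of rankings on every list, and $\kappa(G)\le4$.*

PROOF. By (4.1), the families $\{1,G_a\}$ and $\{1,f_a\}$ have the same inner products in $L^2[0,1]$. They also have the same inner products with weight $t$. So $U1=1$ and $UG_a=f_a$ define a linear map on the span of the first family, and

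$$\langle U\varphi,U\psi\rangle=\langle\varphi,\psi\rangle,\qquad\langle t\,U\varphi,U\psi\rangle=\langle t\varphi,\psi\rangle. \tag{4.3}$$

By completeness, $U$ and (4.3) extend to all of $L^2[0,1]$.

We claim that $Ut^j=t^j$ for every $j\ge0$. This holds for $j=0$. If it holds for $j$, then

$$\langle t^{j+1},Ut^{j+1}\rangle=\langle t\,Ut^j,Ut^{j+1}\rangle=\|t^{j+1}\|^2=\|Ut^{j+1}\|^2 .$$

Expanding the square gives $\|Ut^{j+1}-t^{j+1}\|^2=0$, which proves the claim.

Polynomials are dense, so $U$ is the identity. Thus $f_a=G_a$ almost everywhere, and $F_a=G_a\circ F_o$. Applying $F_o$ to the utilities of $F$ produces the utilities of $G$, and almost surely preserves their order. □

The Luce family and the Gaussian family with fixed variance are one-parameter exponential families. They are therefore boundedly complete when the parameter ranges over a nondegenerate interval [7, Theorem 4.3.1]. If that interval is compact, their normalized densities also satisfy Proposition 3.2 on a short interval $I$. We obtain the following.

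**COROLLARY 4.2.** *The Luce model and the Gaussian location model, with parameters filling a nondegenerate compact interval, have context number exactly four.*

## 5. WHAT IF THERE ARE FINITELY MANY TYPES?

### 5.1 Exact Stability

A model with finitely many types is never complete. The length needed to certify its stability depends on the arithmetic of the odds.

**THEOREM 5.1.** *(a) If $q<p$ are coprime positive integers, then $\kappa(L_{\{q,p\}})=p+2$.*

*(b) For finite $W$, $\kappa(L_W)$ is finite if and only if all ratios of elements of $W$ are rational.*

Thus odds of $2:1$ require length $4$, odds of $101:100$ require length $103$, and no length suffices for $\sqrt2:1$.

PROOF. Let $X$ be the Banach space of $C^1$ functions on $[0,1]$ that vanish outside $[\frac13,\frac23]$. Distinct powers of $t$ are linearly independent on that interval. So finitely many moments $\int t^su\,dt$ with distinct exponents can be prescribed freely by a choice of $u\in X$.

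Note also that any model equivalent to $L_W$ satisfies $F_a=F_o^{a/o}$ for all $a,o\in W$. This is because (4.1) determines all the moments $\int t^if_a\,dt$.

(a) Take $o=q$, $f=f_p$ and $\tau=p/q$. In a list with two types, the winning probability of one type determines that of the other. By (4.1), $F$ is $k$-equivalent to $L_{\{q,p\}}$ exactly when

$$\int_0^1\!\!\int_{t^\tau}^{f(t)}t^iy^j\,dy\,dt=0\qquad\text{for all }i,j\ge0\text{ with }i+j\le k-2. \tag{5.1}$$

Let $k=p+2$. By linearity, (5.1) holds with the integrand $y^q-t^p$. This integrand has the sign of $y-t^\tau$, so the inner integral is positive unless $f(t)=t^\tau$. Hence $f=t^\tau$ almost everywhere. Thus $F_p=F_q^\tau$, and $F$ is equivalent to the Luce model.

Let $k=p+1$, and put $f=t^\tau+u$ with $u\in X$. The left sides of (5.1) form a smooth map of $u$. Its derivative at $0$ is $u\mapsto(\int t^{i+\tau j}u\,dt)_{i,j}$. These exponents are distinct: a coincidence would force $p$ to divide $i-i'$, while $0\le i,i'\le p-1$.

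The derivative is therefore onto. Since $X$ is infinite-dimensional, the implicit function theorem gives arbitrarily small nonzero solutions $u$. For these, $(t,\,t^\tau+u)$ is a model that is $(p+1)$-equivalent to the Luce model but not equivalent to it.

(b) If all ratios are rational, apply the proof of (a) to each pair of types. Some finite length forces $F_a=F_o^{a/o}$ for all $a$, and this gives equivalence.

Suppose some ratio is irrational, and fix $k$. Let $w=(a)_{a\in W}\in\mathbb R^W$. Let $Y\subset\mathbb R^W$ be the space of vectors that satisfy every homogeneous integer linear relation satisfied by $w$. It contains $w$ and has a rational basis, so $\dim Y\ge2$. For $y\in Y$ and a list of total strength $s$, the sum $y[s]=\sum_iy_{a_i}$ depends only on $s$.

For $u:[0,1]\to Y$ with coordinates in $X$, put $F_a(t)=t^ae^{u_a(t)}$. This is a model when $u$ is small. In a list of total strength $s$, a result of type $a$ wins with probability equal to the $a$-th coordinate of

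$$\Psi_s(u)=\int_0^1t^se^{u(t)[s]}\Big(\frac wt+u'(t)\Big)dt\ \in Y .$$

We always have $\Psi_s(u)[s]=\int(t^se^{u[s]})'\,dt=1$. So $\Psi_s$ maps into a translate of $Y_s=\{y\in Y:y[s]=0\}$. Integrating by parts, its derivative at $0$ is

$$u\mapsto M_s[s]\,w-s\,M_s,\qquad M_s=\int t^{s-1}u\,dt .$$

Lists of length at most $k$ have finitely many totals $s$, and the corresponding $M_s\in Y$ can be prescribed freely. Taking $M_s\in Y_s$ shows that the derivative of $(\Psi_s)_s$ maps onto $\prod_sY_s$.

Choose $y\in Y$ not proportional to $w$, and a nonzero $\psi\in X$ with $\int t^{s-1}\psi\,dt=0$ for all these $s$. Then $\psi y$ lies in the kernel of the derivative. The implicit function theorem gives $u_\varepsilon=\varepsilon\psi y+o(\varepsilon)$ with $\Psi_s(u_\varepsilon)=\Psi_s(0)$ for all these $s$.

The resulting model is $k$-equivalent to $L_W$. For small $\varepsilon\ne0$, some value $u_\varepsilon(t)$ is not proportional to $w$. The functions $F_a^{1/a}$ are then not all equal, so the model is not equivalent to $L_W$. □

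### 5.2 Approximate Stability

Theorem 3.3 applies to any finite subset of $W$, with the same $k_0$. So the context effects left open by triplets do not shrink as types are added. Those left open by quadruples do, however the strengths are spaced.

**THEOREM 5.2.** *Let $W$ consist of $n$ strengths with $\max W/\min W\le R$. If $F$ is 4-equivalent to $L_W$, then every list of length $k$ satisfies*

$$\left|P_F(a_1\mid a_2,\dots,a_k)-\frac{a_1}{a_1+\dots+a_k}\right|\le4k\exp\Big(-\frac{n^{1/3}}{32R}\Big).$$

PROOF. Rescale so that $\max W=1$, and take $o=1$. Let $V$ be the span of $1$ and the functions $t^a$, $a\in W$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $V$. As before, $U1=1$ and $Ut^a=f_a$ define a map on $V$ that satisfies (4.3). Put

$$A=U\Pi-\mathrm{Id},\qquad\|\psi\|_*^2=\int_0^1t\,\psi^2\,dt,\qquad\delta=e^{-n^{1/3}/8}.$$

For $\lambda>0$, let $\varphi_\lambda(t)=t/(t+\lambda)$, and let $d(\lambda)$ be its $L^2$ distance from $V$.

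*Step 1: $\|A\varphi_\lambda\|_*\le d(\lambda)$.* Let $\psi\in V$. Expanding the squares and using (4.3) with $U1=1$ gives

$$\int(t+\lambda)(U\psi-\varphi_\lambda)^2\,dt=\int(t+\lambda)(\psi-\varphi_\lambda)^2\,dt .$$

Take $\psi=\Pi\varphi_\lambda$ and use $(1+\lambda)t\le t+\lambda\le1+\lambda$.

*Step 2: $d(\lambda)\le\min\{\lambda^{1/2},\,\lambda^{-2},\,\delta\lambda^{-1/2}\}$.* The first two bounds come from approximating $\varphi_\lambda$ by $1$ and by $t/\lambda$.

For the third we use the Müntz–Szász distance formula [1, Chapter 4]. For $\operatorname{Re}z>-\frac12$, the $L^2[0,1]$ distance from $t^z$ to the complex span of $\{t^a:a\in W\}$ is

$$\frac1{\sqrt{2\operatorname{Re}z+1}}\prod_{a\in W}\left|\frac{z-a}{z+a+1}\right| .$$

For $z=\frac12+iy$, the square of each factor in the product is

$$1-\frac{4a+2}{(a+3/2)^2+y^2}\le1-\frac2{7+y^2}.$$

So the distance is at most $e^{-n/(7+y^2)}$. The Fourier transform of $1/\cosh$ gives

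$$\varphi_\lambda(t)=\frac12\int_{\mathbb R}\frac{(t/\lambda)^{1/2+iy}}{\cosh\pi y}\,dy .$$

Splitting this integral at $|y|=n^{1/3}$, we get

$$\lambda^{1/2}d(\lambda)\le\tfrac12\,\delta+\tfrac2\pi\,e^{-\pi n^{1/3}}\le\delta .$$

*Step 3: a mean square bound.* For $0<a<1$ we have $t^a=\frac{\sin\pi a}{\pi}\int_0^\infty\lambda^{a-1}\varphi_\lambda\,d\lambda$, with convergence in $L^2$. For $a\in W$ we have $At^a=f_a-t^a$. Steps 1 and 2 give

$$\pi\|f_a-t^a\|_*\le\int_0^\delta\lambda^{-1/2}d\lambda+\int_\delta^1\delta\lambda^{-3/2}d\lambda+\int_1^\infty\sqrt\delta\,\lambda^{-5/4}d\lambda\le8\sqrt\delta .$$

The last integrand is the geometric mean of the second and third bounds of Step 2. For $a=1$ the left side is zero.

*Step 4: a uniform bound.* Fix $x$ and $a$, and let $\Delta=|F_a(x)-F_o(x)^a|$. By (4.2), $|f_a-t^a|\ge\Delta/2$ on an interval adjacent to $F_o(x)$ over which $t^a$ changes by $\Delta/2$.

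Since $t^a$ is subadditive, this interval has length at least $(\Delta/2)^{1/a}\ge(\Delta/2)^R$. The integral of $t$ over it is at least half its squared length. Step 3 now gives $(\Delta/2)^{R+1}\le4\sqrt\delta$, and hence $\Delta\le4\delta^{1/(4R)}$.

Finally, replace the distribution functions $F_{a_i}$ in the list by $F_o^{a_i}$, one at a time. Given the other utilities, the event that the first result wins restricts the remaining utility to a half-line or to the empty set. Each replacement therefore changes its probability by at most $4\delta^{1/(4R)}$. After $k$ replacements the probability is given by the Luce formula. □

## 6. CONCLUSIONS AND DISCUSSIONS

We have not questioned the measurements of [11]. We have shown that one-decoy experiments cannot by themselves establish stability in longer lists, even with exact data and independent utilities. Two-decoy experiments can, when the range of qualities is rich enough. The only quadruples needed consist of a pair and two results of one fixed reference quality.

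Our results have limits. The positive ones use exact probabilities and lists with repeated types, and the constants in Theorem 5.2 make it an asymptotic statement. The sample complexity of a two-decoy test remains to be determined. Theorem 3.3 gives no useful bound on $k_0$. It covers every compact interval of strengths, but our construction does not extend to the whole half-line.
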